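# Hierarchical Clustering via Level Surfaces: An Exact Criterion for Consistency and the Limit of Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\{p_1,\dots,p_n\}$ be drawn independently from a continuous, compactly supported density on $R^d$, $d\ge2$. Put $f(z)=\sum_i h(|z-p_i|)$, where $|\cdot|$ is any norm and $h$ is a fixed continuous decreasing function that tends to infinity at $0$. Holley, Malitz, and Malitz cluster $A$ by the components of the sets $\{f\ge t\}$. We determine when this hierarchy is consistent, in Hartigan's sense, for every such density. With $M(r)=\int_r^1h(y)y^{d-1}dy$, it is necessary and sufficient that $M(r)\to\infty$ and $M(r\log(1/r))/M(r)\to1$ as $r\to0$. We also find how shallow a valley between two clusters can be detected. For Lipschitz densities, $h(y)=y^{-d}$ detects valleys of relative depth $(\log\log n+c_n)/\log n$ whenever $c_n\to\infty$. For a constant $\beta$ depending only on $d$ and the norm, no fixed $h$ detects all valleys of depth $(\log\log n-\beta)/\log n$.

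## 1. Introduction

### 1.1. Cluster Analysis of Random Samples

A hierarchical clustering method returns a tree for any data, so it is natural to ask what the tree says about the source of the data. When the data points, or *patterns*, are sampled from a density $\rho$, the usual standard is that of Hartigan [9]. The true clusters are the connected components of the sets $\{\rho\ge\lambda\}$. A method is *consistent* if, with probability tending to one, it places the patterns from two different components in disjoint clusters.

Holley, Malitz, and Malitz [10] proposed putting a light source at each pattern and clustering by the level surfaces of the total luminosity. The decay of light with distance is given by an *attenuation function* $h$, which is infinite at zero and has no bandwidth to adjust as the data set grows. They leave $h$ free and use $1/y$ in their examples. We ask which attenuation functions find the true clusters, and which finds them best.

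We answer the first question with a necessary and sufficient condition, for continuous densities of compact support in any dimension $d\ge2$. For the second, we measure a method by the shallowest valleys of Lipschitz densities that it detects. The limit for $y^{-d}$ is $\log\log n/\log n$, and no fixed attenuation function improves on this by more than $O(1/\log n)$.

Hartigan [9] proved that single linkage is inconsistent for $d\ge2$, and Penrose [12] showed that it retains a weaker, fractional consistency. Chaudhuri and Dasgupta [3] and Chaudhuri et al. [4] gave efficient consistent methods, and Eldridge et al. [7] strengthened the mode of convergence. These methods use a smoothing parameter that changes with $n$. Properly tuned, they detect valleys whose depth is a negative power of $n$. Our second result gives the price of using one kernel for all $n$.

The closest earlier work concerns the *Hilbert kernel* $|z|^{-d}$, used for regression by Devroye et al. [5]. Devroye and Krzyżak [6] proved that the corresponding sum, suitably normalized, converges in probability to the density at almost every point. Mitra and Sire [11] found the pointwise risk of the regression estimate. These results concern one point at a time, whereas a hierarchy depends on all paths at once. The usual argument through uniform convergence [4] is unavailable, since the luminosity is infinite at every pattern. Indeed, Example 3 below has pointwise convergence and an inconsistent hierarchy.

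Our negative results build on Hartigan's idea that an isolated pattern may join its cluster only after a path has crossed the valley. Counting chains of exceptional regions and counting isolated points are standard tools for random geometric graphs [13]. Here they must be applied at all scales simultaneously, and accurately enough to compare arbitrary attenuation functions.

Section 2 states the results. Section 3 expresses the luminosity through counts of patterns in balls and estimates those counts along paths. Section 4 proves the positive results. Section 5 gives an inequality that forces the method to fail, and Section 6 derives the limit of resolution from it. Sections 7 and 8 contain examples and open problems.

## 2. Method Description and Results

Throughout, $d\ge2$ and $|\cdot|$ is a fixed norm on $R^d$. Write $B(z,r)$ for the closed ball and $V$ for the volume of $B(0,1)$. An *attenuation function* is a continuous nonincreasing function $h:(0,\infty)\to R$ that tends to infinity at $0$. It does not depend on $n$. In [10] it is also required to be convex, which we do not need.

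Let $p_1,p_2,\dots$ be independent with density $\rho$, and put $A_n=\{p_1,\dots,p_n\}$. The *combined luminosity* is
$$f(z)=\sum_{i=1}^n h(|z-p_i|).$$
The clusters of the hierarchy $HC(A_n;h)$ are the intersections of $A_n$ with the connected components of the sets $\{f\ge t\}$, $t\in R$.

A *pair at level* $\lambda>0$ consists of two different components $C,C'$ of $\{\rho\ge\lambda\}$. The hierarchy *separates* the pair if $C\cap A_n$ and $C'\cap A_n$ lie in disjoint clusters, or if one of them is empty. Call $h$ *consistent* if, for every continuous density of compact support and every pair, the probability of separation tends to $1$.

**Theorem 2.1.** *Let $h$ be an attenuation function and let $M(r)=\int_r^1h(y)y^{d-1}dy$. Then $h$ is consistent iff*
$$M(r)\to\infty\quad\text{and}\quad\frac{M(r\log(1/r))}{M(r)}\to1\qquad(r\to0).\tag{1}$$
*If (1) holds, then each pair of a continuous, compactly supported density is almost surely separated for all large $n$. If (1) fails, then some compactly supported Lipschitz density has a pair whose probability of separation tends to $0$ along a subsequence.*

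A pair at level $\lambda$ has a *valley of depth* $\delta\in(0,1)$ if every path from $C$ to $C'$ contains a point where $\rho\le(1-\delta)\lambda$. Let $\mathcal D_H$ be the class of $H$-Lipschitz densities on $R^d$ supported in $B(0,H)$. Say that $h$ *resolves* the sequence $(\delta_n)$ if, for every $H\ge1$, the probability that $HC(A_n;h)$ separates a pair tends to $1$ uniformly over all $\rho\in\mathcal D_H$ and all pairs at levels $\lambda\ge1/H$ with a valley of depth $\delta_n$.

**Theorem 2.2.**

(a) *The function $h(y)=y^{-d}$ resolves $(\delta_n)$ whenever $\delta_n\log n-\log\log n\to\infty$.*

(b) *There is a constant $\beta$, depending only on $d$ and the norm, such that no attenuation function resolves $\delta_n=(\log\log n-\beta)/\log n$.*

## 3. Ball Counts, Regular Points, and Paths

Suppose that $\rho\le\Theta$ and that $\rho$ is supported in $B(0,D/2)$. Let $P(B)=\int_B\rho$, and let $N(z,r)$ be the number of patterns in $B(z,r)$. Define
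$$\hat\rho(z,r)=\frac{N(z,r)}{nVr^d},\qquad\bar\rho(z,r)=\frac{P(B(z,r))}{Vr^d}.$$
Let $\mu$ be the nonnegative, atomless measure $d\mu(r)=-Vr^d\,dh(r)$ on $(0,D]$, and put $m(r)=\mu([r,D])$.

The function $F=f/n-h(D)$ defines the same hierarchy as $f$. Writing each $h(|z-p_i|)-h(D)$ as an integral of $-dh$ gives
$$F(z)\le\int_0^D\hat\rho(z,r)\,d\mu(r),\qquad\text{with equality on }B(0,D/2).\tag{2}$$
Thus the luminosity is a mixture of density estimates of all bandwidths.

Recall that a function $\phi$ *varies slowly* at $0$ if $\phi(Tr)/\phi(r)\to1$ for every fixed $T>0$ (see [1]). Both $m$ and $M$ are monotone near $0$, so for either of them condition (1) implies slow variation.

**Lemma 3.1.** *If one of $m,M$ tends to infinity and varies slowly at $0$, then $m\sim VdM$. In particular, (1) holds for $M$ iff it holds for $m$.*

*Proof.* Integration by parts gives $m(r)=Vr^dh(r)+VdM(r)+\text{const}$. If $M$ has the stated properties, then $r^dh(r)=O(M(r/2)-M(r))=o(M(r))$. If $m$ has them, then for each $T>1$ and small $r$,
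$$Vr^d(h(r)-h(D))=\int_r^D(r/y)^d\,d\mu(y)\le m(r)-m(Tr)+T^{-d}m(r).$$
Hence $r^dh(r)=o(m(r))$. $\square$

Two scales matter, the typical spacing of the patterns and the size of the largest gaps:
$$s=n^{-1/d},\qquad S=(\log n/n)^{1/d}.$$
The letter $K$ denotes a constant at least $1$ that depends only on $d$, the norm, and $\Theta$. It may increase from one statement to the next. In this section the $O(n^{-2})$ terms and the meaning of "large $n$" may also depend on $D$, but not otherwise on $\rho$.

Call $z$ *regular at scale* $\sigma$ if
$$|\hat\rho(z,r)-\bar\rho(z,r)|\le K(\sigma/r)^{1/2}\quad\text{for all }r\ge\sigma.$$

Fix a lattice $\Lambda$ that comes within distance $1$ of every point. A *$\sigma$-ball* is a ball $B(x,j\sigma)$ with $x\in\sigma\Lambda$ and $j$ a positive integer. It is *bad* if
$$|N(x,j\sigma)-nP(B(x,j\sigma))|>Ln\sigma^dj^{d-1/2}.$$
The constant $L\ge\max(6,2\Theta V)$ is chosen in Lemma 3.3 and depends only on $d$, the norm, and $\Theta$.

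Bernstein's inequality [2] bounds the probability that a binomial or Poisson variable with mean $v$ deviates from it by more than $t$ by $2\exp(-t^2/(2v+t))$. Here $v\le\Theta Vn\sigma^dj^d$, so
$$\Pr(B(x,j\sigma)\text{ is bad})\le2\exp(-Ln\sigma^dj^{d-1}/2)\le2\exp(-Ln\sigma^dj/2).\tag{3}$$

**Lemma 3.2.** *Let $b$ be a fixed positive integer. If $z_1$ lies in no bad $\sigma$-ball, then every $z\in B(z_1,b\sigma)$ is regular at scale $\sigma$, with $K$ depending also on $b$.*

*Proof.* Take $x\in\sigma\Lambda$ within $\sigma$ of $z_1$. Every $\sigma$-ball centered at $x$ contains $z_1$, so none is bad. For $r\ge\sigma$ and $j=\lfloor r/\sigma\rfloor$,
$$B(x,(j-b-1)\sigma)\subset B(z,r)\subset B(x,(j+b+2)\sigma),$$
where the first set is taken to be empty if $j\le b+1$. The volumes of the inner and outer sets differ by $O(\sigma^dj^{d-1})$. Hence $|N(z,r)-nP(B(z,r))|=O(n\sigma^dj^{d-1/2})$. Divide by $nVr^d$. $\square$

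Let $Z$ be the union of the bad $s$-balls. A bad $s$-ball meets the support of $\rho$ and has $Lj^{d-1/2}<n$, so this is a finite union.

**Lemma 3.3.** *If $L$ is large enough, the following event $\mathcal E_n$ has probability $1-O(n^{-2})$: every point is regular at scale $S$, and every component of $Z$ has diameter at most $s\log n$.*

*Proof.* There are $O(nj^d)$ $S$-balls of radius $jS$ that meet the support. By (3), each is bad with probability at most $2n^{-3j}$. A union bound and Lemma 3.2 give the first assertion.

Suppose that a component of $Z$ has diameter greater than $s\log n$. By the Vitali covering lemma, it contains pairwise disjoint bad balls whose concentric triples cover it. The intersection graph of these triples is connected. A simple path in this graph gives a *chain* of disjoint bad balls $B(x_1,j_1s),\dots,B(x_\ell,j_\ell s)$ with
$$|x_i-x_{i+1}|\le3(j_i+j_{i+1})s,\qquad J:=j_1+\dots+j_\ell>\tfrac16\log n.$$

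For given $J$ there are at most $2^J$ sequences of radii. There are $O(nj_1^d)$ choices for $x_1$, and then $O((j_i+j_{i+1})^d)$ choices for each $x_{i+1}$. So there are $O(n)c^J$ possible chains, where $c$ depends only on $d$ and the norm.

If the sample is replaced by a Poisson process of intensity $n\rho$, the counts in disjoint balls are independent. By (3), all the balls of a given chain are then bad with probability at most $2^Je^{-LJ/2}$. Conditioning the process to have exactly $n$ points increases probabilities by a factor of at most $e\sqrt n$. A chain therefore exists with probability at most
$$O(n^{3/2})\sum_{J>(\log n)/6}(2ce^{-L/2})^J,$$
which is $O(n^{-2})$ when $L$ is large. $\square$

**Lemma 3.4.** *On $\mathcal E_n$, for large $n$, every path of diameter greater than $s\log n$ contains a point $z$ that is regular at scale $s$ and satisfies $\hat\rho(z,r)=0$ for $r<s/K$ and $\hat\rho(z,r)\le K$ for all $r$.*

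*Proof.* The path contains a point $z_1\notin Z$. It has a subpath in $B(z_1,s)$ joining $z_1$ to the boundary of that ball. By Lemma 3.2, all points of the subpath are regular at scale $s$. In particular, $B(z_1,2s)$ contains at most a constant number $K_1\ge1$ of patterns.

A connected set of diameter at least $s$ cannot be covered by $K_1$ balls of radius $s/(4K_1)$. So some point $z$ of the subpath is farther than $s/(4K_1)$ from every pattern. The bound on $\hat\rho(z,r)$ follows from regularity when $r\ge s$, and from $\hat\rho(z,r)\le(s/r)^d\hat\rho(z,s)$ when $s/(4K_1)\le r\le s$. $\square$

## 4. Separating Clusters

Suppose that $F\ge t$ on $C\cup C'$, and that for some $t'<t$ every path from $C$ to $C'$ contains a point where $F\le t'$. Then the pair is separated. Otherwise $C$ and $C'$ would lie in one component of $\{F\ge t\}$. They would then lie in one component of the open set $\{F>t'\}$, and such a component is path connected.

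*Proof of Theorem 2.1, sufficiency.* Assume (1), and put $r_n=s\log(1/s)$. Since $d\ge2$, we have $S/r_n\to0$. By Lemma 3.1,
$$m(r_n)\sim m(s)\sim m(s/K)\to\infty.$$
Also $\bar\rho(z,r)\to\rho(z)$ uniformly as $r\to0$. On $\mathcal E_n$, regularity at scale $S$ therefore gives
$$\int_{r_n}^D\hat\rho(z,r)\,d\mu(r)=(\rho(z)+o(1))\,m(s)\tag{4}$$
uniformly in $z$. Let $C,C'$ be a pair at level $\lambda$. By (2) and (4), $F\ge(\lambda-o(1))m(s)$ on $C\cup C'$.

There is a $\lambda'\in(0,\lambda)$ such that $C$ and $C'$ lie in different components of $\{\rho\ge\lambda'\}$, because a decreasing intersection of compact connected sets is connected. Thus every path from $C$ to $C'$ contains a point $z_*$ with $\rho(z_*)<\lambda'$. The distance from $z_*$ to $C$ is bounded below. For large $n$, the path therefore has a subpath in $B(z_*,2s\log n)$ of diameter at least $2s\log n$.

Let $z$ be the point of this subpath given by Lemma 3.4. By (2) and (4),
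$$F(z)\le K\big(m(s/K)-m(r_n)\big)+(\rho(z)+o(1))m(s)\le(\lambda'+o(1))m(s),$$
uniformly over paths. So the pair is separated on $\mathcal E_n$ for all large $n$. The Borel–Cantelli lemma gives the almost sure statement. $\square$

*Proof of Theorem 2.2(a).* Take $D=2H$ and $\Theta=H^2$. We have $d\mu=Vd\,dr/r$ and $|\bar\rho(z,r)-\rho(z)|\le Hr$. The $O(1)$ terms below depend only on $H$, $d$, and the norm. On $\mathcal E_n$, every $z\in C\cup C'$ satisfies
$$F(z)\ge\int_S^D\big(\lambda-Hr-K(S/r)^{1/2}\big)d\mu(r)\ge\lambda V(\log n-\log\log n)-O(1).$$

A path from $C$ to $C'$ contains a point $z_*$ with $\rho(z_*)\le(1-\delta_n)\lambda$. Its distance from $C$ is at least $\delta_n/H^2$, which exceeds $2s\log n$ for large $n$. As before, Lemma 3.4 gives a point $z$ of the path within $2s\log n$ of $z_*$. At this point
$$F(z)\le K\mu([s/K,s])+\int_s^D\big(\rho(z)+Hr+K(s/r)^{1/2}\big)d\mu(r)\le(1-\delta_n)\lambda V\log n+O(1).$$
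The first bound exceeds the second by $\lambda V(\delta_n\log n-\log\log n)-O(1)$, which is positive for large $n$. $\square$

## 5. Bright Crossings and Dark Patterns

Let $h$ be any attenuation function. Replacing $h(y)$ by $h(cy)$ amounts to dilating the space, and it does not affect consistency, resolution, or condition (1). We may therefore assume that $h(1)>h(2)$. Take $D=4$.

We construct densities consisting of a plateau cut by a trench. Let $g(z)=\min\{1,(2-|z|)_+\}$, and let $\bar g(z,r)$ be the average of $g$ over $B(z,r)$. For $|z|<1$ put
$$\psi(z)=\int_0^4(1-\bar g(z,r))\,d\mu(r).$$
This measures the light that is missing at $z$ because the plateau is finite. The integrand vanishes for $r\le1-|z|$, so $\psi$ is finite, nonnegative, and continuous.

Since $g$ is a nonincreasing function of $|z|$, we have $\bar g(z,r)\le\bar g(0,r)$. The inequality is strict when $z\ne0$ and $1<r<2$, because then $g\ge2-r$ on $B(0,r)$ and $g<2-r$ elsewhere. As $\mu([1,2])>0$, it follows that $\psi(z)>\psi(0)$ for $z\ne0$.

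Write $z=(z^1,\dots,z^d)$. Choose $z_0$ with $|z_0|=1/2$ and $z_0^1>0$. Choose $\kappa>0$ and disjoint open balls $U_0\ni0$ and $U_1\ni z_0$ inside $B(0,3/4)$ such that $z^1>z_0^1/2$ on $U_1$ and
$$\psi(z')-\psi(z)\ge\kappa\qquad(z\in U_0,\ z'\in U_1).\tag{5}$$
For $w>0$ define
$$C_\pm=\{|z|\le1,\ \pm z^1\ge w\},\qquad\Pi=[-2w,2w]\times[-w,w]\times\{0\}^{d-2}.$$
Fix $w$ so small that $U_1\subset C_+$, $\Pi\subset U_0$, and $C_-\cup C_+$ has volume at least $V/2$. For $0<\delta<1$ let
$$\rho_\delta(z)=\lambda\,g(z)\big(1-\delta(1-|z^1|/w)_+\big),$$
where $\lambda=\lambda(\delta)$ makes the integral $1$.

We have $2^{-d}/V\le\lambda\le2/V$. We take $\Theta=2/V$, so that $K$ now depends only on $d$ and the norm. The sets $C_-,C_+$ form a pair at level $\lambda$ with a valley of depth $\delta$. There is an $H$ with $\rho_\delta\in\mathcal D_H$ and $\lambda\ge1/H$ for all $\delta$. In the next two lemmas the patterns are drawn from $\rho_\delta$, and the assertions hold uniformly in $\delta$.

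**Lemma 5.1.** *On $\mathcal E_n$, for large $n$, some path in $U_0$ joins a pattern $p_-\in C_-$ to a pattern $p_+\in C_+$ and consists of points regular at scale $s$.*

*Proof.* The components of the compact set $Z\cap\Pi$ are too small to join the sides $z^2=\pm w$ of the rectangle $\Pi$. By planar duality, a path in $\Pi\setminus Z$ joins the sides $z^1=\pm2w$.

At either endpoint $z$, Lemma 3.2 gives $\hat\rho(z,bs)\ge\lambda-Kb^{-1/2}>0$, for a suitable integer $b$ depending only on $d$ and the norm. So there is a pattern within $bs$ of each endpoint. Extend the path to these patterns by line segments, and apply Lemma 3.2 with this $b$. $\square$

Put $R=S/6$.

**Lemma 5.2.** *Fix $k\ge1$. With probability tending to $1$, there is a pattern $p$ with $B(p,ks)\subset U_1$ such that every $z$ with $|z-p|=ks$ satisfies*
$$\hat\rho(z,r)\le\begin{cases}0,&r<ks,\\ K(s/r)^{1/2},&ks\le r\le R,\\ \bar\rho(z,r)+K(s/r)^{1/2},&r>R.\end{cases}$$
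*The constant $K$ does not depend on $k$.*

*Proof.* Fix a closed ball $U\subset U_1$ of positive radius. Call a pattern $p\in U$ *isolated* if $B(p,2R)$ contains no other pattern, and let $Y$ be the number of isolated patterns. A ball of radius $2R$ has probability at most $2\cdot3^{-d}\log n/n\le\log n/(4n)$. Hence $\mathbf EY\ge cn^{3/4}$ for some $c>0$.

At most $3^d$ points of a ball of radius $2R$ can be pairwise more than $2R$ apart. Moving one pattern therefore changes $Y$ by at most $1+2\cdot3^d$. The Efron–Stein inequality [2] gives $\operatorname{Var}Y=O(n)$, so $Y\ge\mathbf EY/2$ with probability tending to $1$.

Call an isolated pattern $p$ *crowded* if, for some integer $j\ge R/s$,
$$N(p,js)>1+nP(B(p,js))+Lj^{d-1/2}.$$
Condition on the position $p$ of a given pattern and on its being isolated. Then $N(p,js)-1$ is binomial, with $n-1$ trials and success probability
$$\frac{\big(P(B(p,js))-P(B(p,2R))\big)_+}{1-P(B(p,2R))}\le P(B(p,js)).$$
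As in (3), the conditional probability that $p$ is crowded is at most $\sum_{j\ge R/s}2e^{-Lj/2}=o(1)$. By Markov's inequality, with probability tending to $1$ fewer than $\mathbf EY/2$ patterns are crowded. So we may take $p$ isolated and not crowded.

Let $|z-p|=ks$, with $n$ so large that $ks\le R$. For $r\le R$, the ball $B(z,r)$ contains no pattern other than $p$, and it omits $p$ when $r<ks$. This gives the first two cases.

For $r>R$, compare $B(z,r)$ with the larger ball $B(p,js)$, where $j=\lceil r/s+k\rceil$. For large $n$ this gives
$$\hat\rho(z,r)\le\bar\rho(z,r)+O(ks/r)+O((s/r)^{1/2}),$$
with constants independent of $k$. The third case follows, since $k(s/R)^{1/2}\le1$ for large $n$. $\square$

**Theorem 5.1.** *There is a constant $K_0>0$, depending only on $d$ and the norm, with the following property. Fix $k\ge1$. Suppose that along some sequence $n\to\infty$, numbers $\delta=\delta(n)\in(0,1)$ satisfy*
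$$m(ks)-m(R)+\kappa>\delta\,m(ks)+K_0\int_{ks}^4(s/r)^{1/2}\,d\mu(r).\tag{6}$$
*Then, for samples from $\rho_\delta$, the probability that $HC(A_n;h)$ separates $C_-$ and $C_+$ tends to $0$ along this sequence.*

*Proof.* Let $G$ be the integral in (6). Note that $(1-\delta)\lambda\bar g\le\bar\rho\le\lambda\bar g$. By (2), each point $z$ on the path of Lemma 5.1 satisfies
$$F(z)\ge\int_{ks}^4\bar\rho(z,r)\,d\mu(r)-KG\ge\lambda\big((1-\delta)m(ks)-\psi(z)\big)-KG.$$
Each point $z'$ on the sphere of Lemma 5.2 has $\bar g(z',r)=1$ for $r\le R$ when $n$ is large. Hence
$$F(z')\le\int_R^4\bar\rho(z',r)\,d\mu(r)+KG\le\lambda\big(m(R)-\psi(z')\big)+KG.$$
Put $K_0=2^{d+1}VK$, so that $K_0\ge2K/\lambda$. By (5) and (6), every point of the path is brighter than every point of the sphere.

A component of $\{F\ge t\}$ that contains both $p$ and $p_+$ must meet the sphere. It therefore contains the whole path. So every cluster that contains $C_+\cap A_n$ also contains $p_-\in C_-$. $\square$

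*Proof of Theorem 2.1, necessity.* Suppose that (1) fails. By Lemma 3.1 it fails for $m$. The right side of (6) is at most $(\delta+K_0k^{-1/2})m(ks)$.

If $m$ is bounded, choose $\delta$ small and $k$ large so that this quantity is always below $\kappa$. Then (6) holds for all large $n$.

If $m$ is unbounded, there are $\theta\in(0,1)$ and $r_i\to0$ with
$$m(r_i\log(1/r_i))\le(1-\theta)^{2d}m(r_i).$$
Cut $[r_i,r_i\log(1/r_i)]$ into $2d$ intervals with equal ratios of endpoints. One of them, $[x_i,y_i]$, satisfies $m(y_i)\le(1-\theta)m(x_i)$. Choose $\delta$ and $k$ with $\delta+K_0k^{-1/2}\le\theta$, and take $n=\lceil(k/x_i)^d\rceil$.

Then $ks\le x_i$. The ratio $R/x_i$ has order $(\log(1/r_i))^{1/d}$, whereas $y_i/x_i=(\log(1/r_i))^{1/(2d)}$. So $R\ge y_i$ for large $i$. Hence $m(ks)-m(R)\ge\theta\,m(ks)$, and (6) holds along this sequence.

In both cases Theorem 5.1 applies to a single Lipschitz density $\rho_\delta$. $\square$

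## 6. The Limit of Resolution

Inequality (6) shows two ways to fail. If $m$ grows slowly, the background term $\kappa$ outweighs the valley. If $m$ grows quickly, the light $m(ks)-m(R)$ lost near an isolated pattern outweighs it. We now show that, below the stated depth, no $m$ avoids failure at every large sample size.

*Proof of Theorem 2.2(b).* Define
$$\gamma=e^{-1/(2d)},\qquad K'=\frac{4K_0}{1-\gamma},\qquad c=K'+2+\log(2\cdot6^d),\qquad\beta=c+2.$$
Suppose that $h$ resolves $\delta_n=(\log\log n-\beta)/\log n$. Then for each fixed $\delta$, the pair $C_-,C_+$ of $\rho_\delta$ is separated with probability tending to $1$. By the preceding proof, $m$ satisfies (1), and so $m(R)/m(s)\to1$. By Theorem 5.1 with $k=1$, all large $n$ satisfy
$$m(s)-m(R)+\kappa\le\delta_nm(s)+K_0\int_s^4(s/r)^{1/2}\,d\mu(r).\tag{7}$$

We first restate (7) in terms of the increments of $\log m$. For $i\ge0$, let $s_i$ and $R_i$ be the values of $s$ and $R$ at $n_i=\lceil e^i\rceil$. For $0\le t\le i$,
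$$(e^t/2)^{1/d}\le s_{i-t}/s_i\le(2e^t)^{1/d}.$$
Put $m_i=m(s_i)>0$. Put $v_0=1$, and $v_i=\log(m_i/m_{i-1})\ge0$ for $i\ge1$. For large $i$ define
$$T_i=\Big\lfloor\log\frac{i}{2\cdot6^d}\Big\rfloor,\qquad\Delta_i=\sum_{i-T_i<j\le i}v_j,\qquad G_i=\sum_{j=0}^i\gamma^{i-j}v_j,\qquad\varepsilon_i=\frac{\log i-\beta}{i}.$$
The choice of $T_i$ gives $s_{i-T_i}\le R_i$. Hence $\Delta_i\le\log(m_i/m(R_i))$, which tends to $0$.

For $1\le j\le i$, the interval $[s_j,s_{j-1}]$ has $\mu$-measure $m_j-m_{j-1}\le m_iv_j$, and on it $(s_i/r)^{1/2}\le2\gamma^{i-j}$. The interval $[1,4]$ contributes at most $m_i\gamma^i$ to the integral in (7). So at $n=n_i$ that integral is at most $2m_iG_i$.

Also $\delta_{n_i}\le\varepsilon_i$ for large $i$. Writing $x_i=1-e^{-\Delta_i}$ and dividing (7) by $m_i$, we obtain
$$x_i+\kappa/m_i\le\varepsilon_i+2K_0G_i.$$
For large $i$ both $x_i$ and $\varepsilon_i$ lie in $[0,1/2]$. Then $\Delta_i\le x_i+x_i^2$, and two uses of the last inequality give $x_i^2\le\varepsilon_i^2+2K_0G_i(\varepsilon_i+x_i)$. Thus, for all $i$ from some $i_0$ on,
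$$\Delta_i+\kappa/m_i\le\varepsilon_i+\varepsilon_i^2+4K_0G_i.\tag{8}$$

Let $\omega_i=1/(\log i-c)$. Increase $i_0$ so that for $j\ge i_0$ these weights are positive and decreasing, and $T_j\omega_{j+T_j}\ge(T_j-1)\omega_j$. Multiply (8) by $\omega_i$ and sum over $i_0\le i\le I$. In what follows, $O(1)$ means bounded as $I\to\infty$.

If $i_0\le j\le I-T_I$, then $v_j$ occurs in each of $\Delta_j,\dots,\Delta_{j+T_j-1}$. Therefore
$$\sum_{i=i_0}^I\omega_i\Delta_i\ge\sum_{j=i_0}^{I-T_I}(T_j-1)\omega_jv_j.$$
Summing geometric series gives
$$4K_0\sum_{i=i_0}^I\omega_iG_i\le K'\sum_{j=i_0}^{I-T_I}\omega_jv_j+O(1),$$
since the terms with $j<i_0$ contribute $O(1)$ and those with $j>I-T_I$ contribute $O(\Delta_I)$.

By the choice of $c$, we have $(T_j-1-K')\omega_j\ge1$. The $v_j$ with $i_0\le j\le I-T_I$ sum to $\log m_I+O(1)$. By the choice of $\beta$, we have $\omega_i\varepsilon_i\le1/i-2/(i\log i)$. Finally, $\sum\omega_i\varepsilon_i^2$ converges. Altogether,
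$$\log m_I+\kappa\sum_{i=i_0}^I\frac{\omega_i}{m_i}\le\log I-2\log\log I+O(1).\tag{9}$$

Dropping the sum in (9) shows that $m_i=O(i/\log^2i)$. Then $\omega_i/m_i$ is at least a positive multiple of $(\log i)/i$, so the sum in (9) is at least a positive multiple of $\log^2I$. Since $m_I\ge m_0>0$, this contradicts (9). $\square$

## 7. Some Examples

### 7.1. Example 1

For $h(y)=y^{-\alpha}$, the function $M$ is bounded when $\alpha<d$, and the ratio in (1) tends to $0$ when $\alpha>d$. Only $\alpha=d$ is consistent. The choices $1/y$ and $-\log y$ mentioned in [10] are inconsistent in every dimension $d\ge2$. Since $y^{-d}$ is convex, the grid algorithm of [10] computes its hierarchy for the $L_1$ norm.

### 7.2. Example 2

Let $h(y)=y^{-d}(\log(1/y))^\tau$ for small $y$. Then (1) holds iff $\tau\ge-1$. There are thus many consistent attenuation functions, all subject to the limit in Theorem 2.2(b).

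### 7.3. Example 3

Let $h(y)=y^{-d}\exp(u/\log u)$ for small $y$, where $u=\log(1/y)$. Then $M(y)\sim(\log u)\exp(u/\log u)$, which is unbounded and varies slowly. The ratio in (1) tends to $1/e$, so $h$ is inconsistent.

Nevertheless, $F(z)/m(s)\to\rho(z)$ in probability at each point of the support of a continuous, compactly supported density. This is the classical weak law for variables with a slowly varying truncated mean [8], and it can be read from (2) and Lemma 3.1. Fix $k$. With probability $1-O(k^{-d})$, no pattern lies within $s/k$ of $z$. The radii in $[s/k,ks]$ contribute $o(m(s))$ in expectation. For $r\ge ks$, we have $\mathbf E|\hat\rho(z,r)-\bar\rho(z,r)|=O(k^{-d/2})$. Let $n$ and then $k$ tend to infinity.

## 8. Open Problems

1. Suppose that a vanishing fraction of the patterns in each true cluster may be misplaced. Is the right condition then that $M$ be unbounded and slowly varying?
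2. For $\alpha>d$, is the hierarchy of $y^{-\alpha}$ fractionally consistent in the sense of [9] and [12]?
3. Does some attenuation function resolve $(\log\log n+c)/\log n$ for a constant $c$? If so, what is the infimum of such constants?

## References

1. Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987), *Regular Variation* (Cambridge: Cambridge University Press).
2. Boucheron, S., Lugosi, G., Massart, P. (2013), *Concentration Inequalities* (Oxford: Oxford University Press).
3. Chaudhuri, K., Dasgupta, S. (2010), Rates of convergence for the cluster tree, *Advances in Neural Information Processing Systems* 23.
4. Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U. (2014), Consistent procedures for cluster tree estimation and pruning, arXiv:1406.1546.
5. Devroye, L., Györfi, L., Krzyżak, A. (1998), The Hilbert kernel regression estimate, *Journal of Multivariate Analysis* 65, 209–227.
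6. Devroye, L., Krzyżak, A. (1999), On the Hilbert kernel density estimate, *Statistics & Probability Letters* 44, 299–308.
7. Eldridge, J., Belkin, M., Wang, Y. (2015), Beyond Hartigan consistency: merge distortion metric for hierarchical clustering, arXiv:1506.06422.
8. Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. (New York: Wiley).
9. Hartigan, J.A. (1981), Consistency of single linkage for high-density clusters, *Journal of the American Statistical Association* 76, 388–394.
10. Holley, R., Malitz, J., Malitz, S. (2001), An approach to hierarchical clustering via level surfaces and convexity, *Discrete & Computational Geometry* 25.
11. Mitra, P.P., Sire, C., AI without networks, arXiv:2106.03354.
12. Penrose, M.D. (1995), Single linkage clustering and continuum percolation, *Journal of Multivariate Analysis* 53, 94–109.
13. Penrose, M.D. (2003), *Random Geometric Graphs* (Oxford: Oxford University Press).
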